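# Minimax Distinctions and Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A performance measure admits no minimax distinctions, in the sense of Duéñez-Guzmán and Vose, if every advantage of one randomized search algorithm over another on a benchmark is exactly reversed on some benchmark. Their criterion for this property involves all deterministic algorithms at once. We determine how many are needed when the measure depends on the first $\gamma$ evaluations, there are $q$ objective values, and the search space has at least a constant times $\gamma\log q$ points. An explicit number $k(q)=\log_2q+O(1)$ suffices, and no smaller number does when $\gamma\ge k(q)-1$. In the same setting we list the measures that admit no distinction. Without a step limit, the number needed can grow linearly with the size of the search space.

**Keywords**

Benchmarks, minimax, no free lunch, randomized search, switching components.

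## 1 Introduction

A black box search algorithm learns about its objective function only by evaluating it. The no free lunch (NFL) theorems say that nonrevisiting algorithms of this kind have the same distribution of performance over the set of all objective functions (Radcliffe and Surry, 1995; Wolpert and Macready, 1997; Schumacher, 2000).

Equal distributions need not have a symmetric difference. Wolpert and Macready (1997) observed that one algorithm may beat another by a margin that is never returned, and called this a minimax distinction. Duéñez-Guzmán and Vose (2013) extended the notion to randomized algorithms and arbitrary benchmarks. Their Theorem 13 characterizes the measures without distinctions by a condition on vectors having one coordinate for each deterministic algorithm. It does not say which measures satisfy the condition, or how many coordinates matter. We know of no later answer to either question.

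Call the number of deterministic algorithms mixed by the two competitors the *order* of a distinction. With $n$ points and $q$ values, counting dimensions shows that order $q^n+1$ suffices. We find the exact bound for step-limited measures. For $k\ge2$ put

$$s_k=\begin{cases}2^k-1& k\text{ even,}\\ 3\cdot2^{k-1}-2& k\text{ odd,}\end{cases}\qquad\qquad k(q)=\min\{k\ge3: q\le s_k\}.$$

| $q$ | 2–10 | 11–15 | 16–46 | 47–63 | 64–190 |
|---|---|---|---|---|---|
| $k(q)$ | 3 | 4 | 5 | 6 | 7 |

Suppose the measure depends on the first $\gamma$ evaluations and $n\ge Ck(q)\gamma$, where $C$ is an absolute constant. Then either it admits a distinction of order at most $k(q)$, or it belongs to an explicit family whose advantages are all reversed by one relabeling of the objective values (Theorem 2). The bound $k(q)$ is attained whenever $\gamma\ge k(q)-1$ (Theorem 3). Measures of complete runs can require order $n$ even for $q=2$ (Theorem 4).

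The exact values come from a problem in discrete tomography. Distinct point sets with equal line sums are called switching components. The product construction for them goes back to Lorentz (1949), their polynomial description is developed by Hajdu and Tijdeman (2001), and Alpers and Larman (2015) bound their size when the directions may be chosen freely. For coordinate directions, the small ones are understood through latin bitrades (Potapov, 2013; Krotov and Potapov, 2019). Our problem has one further direction and requires the two sets to be reflections of each other. Theorem 1 solves it in every dimension $k\ge2$.

## 2 Theoretical Background

Notation follows Duéñez-Guzmán and Vose (2013). Let $\mathcal X$ and $\mathcal Y$ be finite sets of sizes $n,q\ge2$. An *algorithm* $\mathcal A$, applied to $f\in\mathcal Y^{\mathcal X}$, visits every point of $\mathcal X$ once, choosing each point as a function of the points and values already seen. The sequence of values is $\tilde{\mathcal A}(f)$. The map $\tilde{\mathcal A}:\mathcal Y^{\mathcal X}\to\mathcal Y^n$ is a bijection (their Theorems 1 and 2). When only the first steps of an algorithm are described, the rest are arbitrary.

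A *randomized algorithm* is a probability vector $\mu$ on the set $\mathfrak D$ of algorithms, with support $\mathcal S_\mu$. A *benchmark* is any nonempty set $\mathcal F\subset\mathcal Y^{\mathcal X}$. A *measure* is a function $m:\mathcal Y^n\to\mathbb R$. It is a *$\gamma$-step measure* ($1\le\gamma\le n$) if it depends only on the first $\gamma$ entries, and is then regarded as a function on $\mathcal Y^\gamma$. Write $m_{\mathcal A}(f)=m(\tilde{\mathcal A}(f))$ and

$$\delta(m,\mu,\mu',\mathcal F)=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\sum_{\mathcal A}(\mu_{\mathcal A}-\mu'_{\mathcal A})\,m_{\mathcal A}(f).$$

DEFINITION 1: *A* reversal *of $(\mu,\mu',\mathcal F)$ is a benchmark $\mathcal F'$ with $\delta(m,\mu',\mu,\mathcal F')=\delta(m,\mu,\mu',\mathcal F)$. A triple without a reversal is a* minimax distinction*. The* order *of a triple is $|\mathcal S_\mu\cup\mathcal S_{\mu'}|$.*

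Let $\vec f=(m_{\mathcal A}(f))_{\mathcal A\in\mathfrak D}$, and let $\mathbf 1$ denote a vector of ones. Theorem 13 of Duéñez-Guzmán and Vose states that $m$ admits no distinction iff for every $\mathcal F$ there is an $\mathcal F'$ such that the averages of $\vec f$ over $\mathcal F$ and over $\mathcal F'$ add up to a multiple of $\mathbf 1$.

Multisets are finite and are written with doubled braces. A multiset $S$ is *symmetric* if $S=-S$.

DEFINITION 2: *Let $I$ be finite. A multiset $S\subset\mathbb R^I$ is* $k$-symmetric *if $\{\!\{v\cdot z:z\in S\}\!\}$ is symmetric for every $v\perp\mathbf 1$ with at most $k$ nonzero entries. It is* fully symmetric *if this holds for all $k$. A measure is $k$-symmetric if $\{\!\{\vec f:f\in\mathcal Y^{\mathcal X}\}\!\}$ is.*

We regard $f$ as uniformly random. A *contrast of order at most $k$* is a random variable $\sum v_{\mathcal A}m_{\mathcal A}$ with $v$ as in Definition 2. Contrasts have mean zero, because every $\tilde{\mathcal A}$ is bijective. A random variable with finitely many values is symmetrically distributed iff its characteristic function is real. By analyticity, it suffices to check this near zero.

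## 3 Benchmarks and Symmetry

A reversal may differ in size from the benchmark it reverses. The existence of reversals therefore says only that a certain set of averages is closed under negation. To recover multiplicities we use a theorem of Iwaniec (1978): for integers $K\ge2$, a run of consecutive integers none of which is coprime to $K$ has length $O(\log^2K)$, with an absolute implied constant.

LEMMA 1: *There is an absolute constant $C\ge2$ with the following property. Let $a_1,\dots,a_M$ be reals with sum zero, where $M\ge2$, and let $S$ consist of $N\ge M^{C-1}$ copies of this list. If the set of averages of nonempty submultisets of $S$ is closed under negation, then $S=-S$.*

PROOF: Let $a_1\le\dots\le a_M$, and let $b_h=-a_{M+1-h}$ be the corresponding list for $-S$. The two multisets have the same averages, so $a_1=b_1$. Let $\Delta(j)$ be the sum of the $j$ smallest elements of $S$ minus the same sum for $-S$. Then $\Delta$ is affine between consecutive multiples of $N$. Since $S$ sums to zero, $\Delta(MN-j)=-\Delta(j)$.

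Suppose $S\ne-S$. Then $|\Delta|$ attains a positive maximum at some $iN$ with $i>M/2$. Exchanging $S$ and $-S$ if necessary, assume $\Delta(iN)<0$. By maximality, $\Delta$ is negative on

$$J=\{j\in\mathbb Z:(i-\tfrac12)N<j\le iN\}.$$

Moreover $a_i>a_1$. Otherwise $a_h\le b_h$ for all $h\le i$, contradicting $\Delta((M-i)N)>0$. Hence the linear form $L(a)=\sum_{h<i}(a_i-a_h)$ is nonzero at $a$.

For $j\in J$, the $j$ smallest elements of $S$ have average $a_i-NL(a)/j$. This is less than every average of $j$ or more elements of $-S$. It must therefore be an average of $j'<j$ elements of $-S$. That is,

$$j'\bigl(ja_i-NL(a)\bigr)=-j\sum_hc_ha_h, \tag{1}$$

where the $c_h$ are nonnegative integers with sum $j'\ge1$, depending on $j$.

As $j$ ranges over $J$, Equation (1) gives a homogeneous linear system in $a$, with integer coefficients of size at most $3(MN)^2$. By Cramer's rule its solution space has a basis of integer vectors with entries of size $(MN)^{O(M)}$. Some basis vector $a^*$ has $L(a^*)\neq0$. Put $K=N|L(a^*)|$. Equation (1) for $a^*$ shows that $j$ divides $j'K$. Thus no $j\in J$ is coprime to $K$, and Iwaniec's theorem gives

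$$N/2\le|J|=O\bigl(M^2\log^2(MN)\bigr).$$

This is false when $C$ is large enough. □

The constant $C$ is fixed from now on.

PROPOSITION 1: *If $m$ is $k$-symmetric, then every triple of order at most $k$ has a reversal with $|\mathcal F'|=|\mathcal F|$. Conversely, if $n\ge Ck\gamma$, then a $\gamma$-step measure with no distinction of order at most $k$ is $k$-symmetric.*

PROOF: If the contrast $Z$ with coefficients $\mu-\mu'$ is symmetric, some permutation of $\mathcal Y^{\mathcal X}$ negates it. The image of $\mathcal F$ is a reversal.

For the converse, let $Z$ be a nonzero contrast of order at most $k$. Normalize the positive and negative parts of its coefficient vector to obtain $\mu$ and $\mu'$. By hypothesis, the averages of $Z$ over benchmarks are closed under negation.

Group functions by the points and values that the algorithms in $Z$ see during their first $\gamma$ steps. Each group consists of all functions with prescribed values on at most $k\gamma$ points, and $Z$ is constant on it. So every value of $Z$ has multiplicity divisible by $N=q^{n-k\gamma}$. Apply Lemma 1 with $M=q^{k\gamma}$. □

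### 3.1 Stopping Measures

For $P\subset\mathcal Y$, let $P^{<\gamma}$ be the set of words over $P$ of length less than $\gamma$, including the empty word.

DEFINITION 3: *A* stopping measure *is specified by a partition $\mathcal Y=P\cup W$ with $W\ne\emptyset$ ($P$ may be empty), a constant $c$, and functions $\phi_u:W\to\mathbb R$ for $u\in P^{<\gamma}$, each having a symmetric multiset of values. It is the $\gamma$-step measure*

$$m(y)=\begin{cases}c+\phi_u(w)&\text{if $y$ begins with $uw$, where $u\in P^{<\gamma}$ and $w\in W$,}\\ c&\text{if }y\in P^\gamma.\end{cases}$$

*Adjoin an index $*$ with $\phi_*=0$. The* payoffs *are the multiset*

$$\Phi=\{\!\{\phi(w):w\in W\}\!\}\subset\mathbb R^{P^{<\gamma}\cup\{*\}}.$$

*The measure is* balanced *if $\Phi=-\Phi$.*

Because $\phi_*=0$, the measure is balanced iff $\Phi$ is fully symmetric. For a balanced example take $\mathcal Y=\{-1,0,1\}$, and score a run by its first nonzero value divided by the step at which it appears, or by zero if none appears within $\gamma$ steps.

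LEMMA 2: *If $n>3\gamma$, every 3-symmetric $\gamma$-step measure is a stopping measure.*

PROOF: Subtract a constant so that $m$ has mean zero. For a word $u$ of length at most $\gamma$, let $\psi_u(\theta)$ be the average of $e^{\mathrm i\theta m(y)}$ over all $y\in\mathcal Y^\gamma$ beginning with $u$. Every $m_{\mathcal A}$ has characteristic function $\psi=\psi_\emptyset$.

Three algorithms using disjoint sets of points give independent performances $Z_0,Z_1,Z_2$. Let $\kappa_j$ be their common $j$th cumulant. The contrast $Z_1+Z_2-2Z_0$ is symmetric, so $(2-2^j)\kappa_j=0$ for odd $j$. Also $\kappa_1=0$. Hence $\psi$ is real.

Call a word *open* if $m$ is nonconstant on its extensions. Let $P$ be the set of letters occurring in open words, and let $W=\mathcal Y\setminus P$. We claim that

$$\psi_{ub}-\psi_u\ \text{ is real whenever $b\in P$ and $|u|<\gamma$.}\tag{2}$$

Let $u'$ be a longest open word containing $b$. After $u'$, the next letter determines $m$, and does so in a nonconstant way. Let $\mathcal A_0$ visit fixed points $x_1,\dots,x_\gamma$, and let $E$ be the event that its values begin with $u'$. Let $\mathcal A_1$ do the same, except that on $E$ it replaces $x_{|u'|+1}$ by a new point. Then $D=m_{\mathcal A_1}-m_{\mathcal A_0}$ vanishes outside $E$ but is not identically zero.

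For any algorithm $\mathcal A_2$, all linear combinations of $D$ and $m_{\mathcal A_2}-m_{\mathcal A_0}$ are contrasts of order at most three. Their joint characteristic function is therefore real. Differentiating twice shows that

$$\mathbb E\bigl[D^2e^{\mathrm i\theta(m_{\mathcal A_2}-m_{\mathcal A_0})}\bigr]\ \text{ is real.}\tag{3}$$

Put $\rho(\theta)=\mathbb E[D^2e^{-\mathrm i\theta m_{\mathcal A_0}}]$. If $\mathcal A_2$ visits $\gamma$ further new points, the expectation in (3) is $\rho\psi$. Thus $\rho$ is real and nonzero near zero.

Now choose $x\in\{x_1,\dots,x_{|u'|}\}$ with $f(x)=b$ on $E$. Modify $\mathcal A_2$ so that, if its first $|u|$ values form $u$, it replaces its next point by $x$. Conditional on $E$, its performance is still independent of $(D,m_{\mathcal A_0})$. The expectation in (3) becomes

$$\rho\cdot\bigl(\psi+q^{-|u|}(\psi_{ub}-\psi_u)\bigr),$$

which proves (2).

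By induction, $\psi_u$ is real for every word $u$ over $P$ of length at most $\gamma$. In particular $m=0$ on $P^\gamma$. It follows that $W\ne\emptyset$, since otherwise $m=0$ and no word is open. For $u\in P^{<\gamma}$ and $w\in W$, the word $uw$ is not open. Let $\phi_u(w)$ be the value it determines. Then

$$\sum_{w\in W}e^{\mathrm i\theta\phi_u(w)}=q\psi_u(\theta)-\sum_{b\in P}\psi_{ub}(\theta)$$

is real, so the values of $\phi_u$ are symmetric. □

COROLLARY 1: *Let $\gamma\ge2$ and $n\ge3C\gamma$. Every nonconstant $\gamma$-step measure that ignores the order of the $\gamma$ values admits a distinction of order at most three.*

PROOF: Otherwise it is a stopping measure, by Proposition 1 and Lemma 2. Every word containing $w\in W$ then has value $c+\phi_\emptyset(w)$. A word can contain any two elements of $W$, so $\phi_\emptyset$ is constant. By symmetry it is zero, and $m$ is constant. □

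This covers the best value found and the mean value found. For stopping measures, the order is decided by the payoffs.

LEMMA 3: *Let $k\ge2$ and $n>k\gamma$. A stopping measure is $k$-symmetric iff its payoffs are $k$-symmetric.*

PROOF: Assume $c=0$. Call the restriction of $f$ to $f^{-1}(P)$ its *skeleton*. Given the skeleton, the remaining values are independent and uniform on $W$. The skeleton determines whether an algorithm meets a value in $W$ within $\gamma$ steps. If it does, the skeleton also determines the first point where this happens (its stopping point) and the word seen before it.

Group the algorithms that stop into blocks by stopping point. Conditional on the skeleton, $\sum v_im_{\mathcal A_i}$ is a sum of independent variables

$$\sum_{i\in B}v_i\,\phi_{u_i}(w_B),\tag{4}$$

one for each block $B$, with $w_B$ uniform on $W$. In particular every $m_{\mathcal A}$ is symmetric.

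Suppose $\Phi$ is $k$-symmetric, and consider a contrast of order at most $k$. A block with $k$ members has coefficient sum zero. For a smaller block, the index $*$ can be added to make the sum zero. Each variable (4) is therefore symmetric, and so is the contrast.

Conversely, suppose $m$ is $k$-symmetric. We must show that for distinct $u_1,\dots,u_j\in P^{<\gamma}$ and uniform $w\in W$, the variable $V=\sum v_i\phi_{u_i}(w)$ is symmetric if $j<k$, or if $j=k$ and $\sum v_i=0$. We use induction on $j$. The case $j=1$ is part of Definition 3.

For $j\ge2$, let $\mathcal A_1,\dots,\mathcal A_j$ visit disjoint lists of $\gamma$ points, except that $\mathcal A_i$ replaces its next point by a common new point $x$ if its first values form $u_i$. Then $Z=\sum v_im_{\mathcal A_i}$ is symmetric. Indeed, if $\sum v_i=0$ it is a contrast. Otherwise $j<k$, and $Z-(\sum v_i)m_{\mathcal A_0}$ is a contrast of order at most $k$, where $\mathcal A_0$ uses new points. The real characteristic function of the independent extra term can be divided out near zero.

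With some probability $p>0$ all $j$ algorithms stop at $x$, and then $Z$ is distributed as $V$. For every other skeleton all blocks have fewer than $j$ members, so $Z$ is conditionally symmetric by induction. Hence

$$0=\operatorname{Im}\mathbb E e^{\mathrm i\theta Z}=p\operatorname{Im}\mathbb E e^{\mathrm i\theta V}.\qquad\square$$

## 4 Switching Components

It remains to find how large a multiset must be if its asymmetry is invisible in any $k$ coordinates.

Write a finitely supported function $T:\mathbb R^r\to\mathbb Z$ as $\sum_zT(z)t^z$, and multiply by the rule $t^zt^{z'}=t^{z+z'}$. Put $\|T\|=\sum|T(z)|$ and $\check T(z)=T(-z)$. Finitely many such functions always lie in a ring of Laurent polynomials over $\mathbb Z$, because finitely generated subgroups of $\mathbb R^r$ are free. We may therefore cancel nonzero factors and use unique factorization.

For $z\ne0$, each irreducible factor of $1\pm t^z$ is a cyclotomic polynomial in a monomial whose exponent is parallel to $z$. Thus *binomials with nonparallel directions are coprime*.

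A *trade* is a nonzero $T$ that sums to zero on every line parallel to a coordinate axis. Its *layers* in coordinate $i$ are its nonzero restrictions to hyperplanes $z_i=h$. They are trades in dimension $r-1$, and they add up to zero. A *box* is a product $\prod_{i=1}^r(t^{a_ie_i}-t^{b_ie_i})$, where $a_i\ne b_i$ and the $e_i$ are the unit vectors.

The next lemma is an integer-valued form of known facts about latin bitrades (Potapov, 2013; Krotov and Potapov, 2019, Propositions 3 and 8).

LEMMA 4: *Let $T$ be a trade in dimension $r\ge1$.*

*(i) $\|T\|\ge2^r$, and $\|T\|\ge3\cdot2^{r-1}$ unless $T$ is a box. If $T$ has two layers in every coordinate, it is an integer multiple of a box.*

*(ii) If $r\ge2$ and $T$ has at least three layers in every coordinate, then $\|T\|\ge2^{r+1}-2$.*

PROOF: There are at least two layers in each coordinate, so $\|T\|\ge2^r$ by induction. If there are always exactly two, then $T$ alternates on the vertices of a box and is a multiple of it. Otherwise three layers contribute at least $2^{r-1}$ each. This proves (i).

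For (ii), fix a coordinate. If it has at least four layers, or three of which two are not boxes, then (i) gives $\|T\|\ge2^{r+1}$. Otherwise its layers are $B$, $B'$ and $-B-B'$ for boxes $B,B'$, so $T$ is a sum of two boxes of dimension $r$. In no coordinate do these use the same pair of values. They therefore share at most one vertex. □

LEMMA 5: *Let $k\ge2$, and let $\nu$ be a trade in dimension $k$ that also sums to zero on every line parallel to $\mathbf 1$. If $\check\nu=-\nu$, then $\|\nu\|\ge2s_k$.*

PROOF: Put $r=k-1$. Fix any coordinate, let $T_h$ be the restriction of $\nu$ at height $h$, and write $\eta^h=t^{-h\mathbf 1}$ in dimension $r$. The hypotheses give

$$\sum_hT_h=0,\qquad\sum_h\eta^hT_h=0,\qquad T_{-h}=-\check T_h.\tag{5}$$

Exactly two layers would give $(\eta^h-\eta^{h'})T_h=0$, which is impossible. Lemma 4(ii) now settles even $k$.

Let $k$ be odd and put $U=2^r$. Suppose for a contradiction that $\|\nu\|<2s_k=6U-4$. Since $r$ is even, every box $B$ in dimension $r$ satisfies $\check B=\zeta B$ for a monomial $\zeta=t^z$. Since $r\ge2$, the vector $\mathbf 1$ is not parallel to an axis.

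Some coordinate of $\nu$ has at least four layers. Indeed, suppose the chosen one has three, at heights $-h,0,h$. Then (5) gives $-\check T_h=T_{-h}=\eta^hT_h$. So $T_h$ is not a multiple of a box, and has at least three layers in some coordinate. In that coordinate, $T_h$ and its translate $T_{-h}$ together occupy at least four heights.

Work in a coordinate with at least four layers. Each has norm at least $U$, so there are at most five. They are $B,D,-\check B,-\check D$ at heights $a,b,-a,-b$, where $a,b>0$ are distinct, and possibly $T_0$.

**Case 1: five layers.** Both $B$ and $D$ are boxes, since otherwise $\|\nu\|\ge6U$. Assume $a<b$, and write $\check B=\eta^a\xi B$ and $\check D=\eta^b\xi'D$ with monomials $\xi,\xi'$. Subtracting the first two equations of (5) gives

$$(\eta^a-1)(1+\xi)B=-(\eta^b-1)(1+\xi')D.\tag{6}$$

Compare the factors in direction $\mathbf 1$. Up to sign and a monomial, their product on the left is $\eta^a-1$ or $(\eta^a-1)(\eta^c+1)$ with $c>0$. On the right it is $\eta^b-1$ or $(\eta^b-1)(\eta^{c'}+1)$ with $c'>0$. All these expressions have lowest term $-1$, so the two that occur are equal.

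As $a<b$, the left one has the second form. If the right one did too, then $a+c=b+c'$ and $\eta^a-\eta^c=\eta^b-\eta^{c'}$, forcing $a=b$. Hence $(\eta^a-1)(\eta^c+1)=\eta^b-1$, so $c=a$ and $\xi=\eta^{\pm a}$. The remaining factors on the left of (6) have axis directions. Therefore the exponent of $\xi'$ has at most one nonzero coordinate.

If $\xi=\eta^{-a}$, the first equation of (5) gives $T_0=(\eta^b\xi'-1)D$. If $\xi=\eta^a$, the second gives $T_0=(\xi'-\eta^b)D$. Either way, $T_0$ is a difference of two translates of a box, displaced in at least $r-1$ coordinates. They share at most two vertices. Thus $\|T_0\|\ge2U-4$ and $\|\nu\|\ge6U-4$, a contradiction.

**Case 2: four layers.** Now $\|B\|+\|D\|<3U-2$. One of them, say $B$, is a box, and then $\|D\|<2U-2$. By Lemma 4(ii), $D$ has just two layers in some coordinate. Viewed as a matrix with rows indexed by that coordinate and columns by the others, $D$ has rank one.

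Write $\check B=\zeta B$. Eliminating $\check D$ from (5) gives

$$(\eta^b-\eta^{-b})D=\bigl[(\eta^{-a}-\eta^{-b})\zeta-(\eta^a-\eta^{-b})\bigr]B.$$

Since $B$ is coprime to $\eta^b-\eta^{-b}$, we have $D=GB$, where

$$(\eta^b-\eta^{-b})G=(\eta^{-a}-\eta^{-b})\zeta-(\eta^a-\eta^{-b}).\tag{7}$$

Multiplication by $B$ is a tensor product of injective maps on rows and columns. So $G$ also has rank one, and its support is a Cartesian product.

By (7), that support lies on at most two lines parallel to $\mathbf 1$. It has at most one point on each. For if $(p,z)$ and $(p+h,z+h\mathbf 1)$ belonged to it with $h\ne0$, then so would $(p+h,z)$ and $(p,z+h\mathbf 1)$, which lie on two further lines.

If $\zeta$ is not a power of $\eta$, restrict (7) to the line through the origin. Comparing the gaps between the two exponents on each side gives $2b=a+b$. If $\zeta=\eta^d$, then $G$ has a single term, so two of the four terms on the right of (7) cancel. This requires $d=0$ or $d=2a$. In both cases the surviving exponents differ by $2a$, giving $2b=2a$. Each alternative contradicts $a\neq b$. □

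THEOREM 1 (HIDDEN ASYMMETRY): *Let $k\ge2$. A multiset that is $k$-symmetric but not fully symmetric has at least $s_k$ elements that are not multiples of $\mathbf 1$. There is such a multiset of size $s_k$ in $\mathbb R^k\times\{0\}$.*

PROOF: Let $j\ge k$ be the largest integer for which the multiset is $j$-symmetric. Choose $j+1$ coordinates that witness failure, and subtract one of them from the other $j$. This produces $S\subset\mathbb R^j$ with $S\ne-S$. Put

$$\nu=\sum_{z\in S}(t^z-t^{-z}).$$

Original elements that are multiples of $\mathbf 1$ contribute nothing to $\nu$. On the chosen coordinates, $j$-symmetry says exactly that $\sum_z\nu(z)e^{\mathrm i v\cdot z}=0$ whenever some $v_i=0$ or $\sum v_i=0$. Equivalently, $\nu$ has zero line sums in the directions $e_1,\dots,e_j,\mathbf 1$. Lemma 5 gives $\|\nu\|\ge2s_j\ge2s_k$, proving the lower bound.

For the construction, write $[z]=t^z-t^{-z}$ and let $\nu=[\mathbf 1]\,Q$, where

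$$Q=\begin{cases}[e_1]\cdots[e_k]&k\text{ even,}\\ [e_1+e_2]\,[e_1]\cdots[e_k]&k\text{ odd.}\end{cases}$$

Then $\nu\ne0$ has the required line sums. It has an odd number of factors, so $\check\nu=-\nu$.

For even $k$ we have $\|Q\|=2^k$. Its two translates in $\nu$ meet only at the origin, where they cancel.

For odd $k$, the product $[e_1+e_2][e_1][e_2]$ equals $1$ at $(2,2),(0,-2),(-2,0)$, equals $-1$ at their negatives, and vanishes elsewhere. So $\|Q\|=3\cdot2^{k-1}$. Exactly two pairs in the support of $Q$ differ by $2\cdot\mathbf 1$. They are $(0,-2,-1,\dots,-1)$ and $(2,0,1,\dots,1)$, and the same pair with the first two coordinates exchanged. All four coefficients are $-1$, so both pairs cancel in $\nu$.

In each case $\|\nu\|=2s_k$. Take the positive part of $\nu$ as a multiset and append a zero coordinate. □

## 5 The Order of a Minimax Distinction

THEOREM 2 (CLASSIFICATION): *Let $n\ge Ck(q)\gamma$. For a $\gamma$-step measure $m$, the following are equivalent.*

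1. *$m$ admits no minimax distinction.*
2. *$m$ admits no minimax distinction of order at most $k(q)$.*
3. *$m$ is a balanced stopping measure.*

PROOF: Clearly 1 implies 2. Assume 2, and put $k=k(q)$. By Proposition 1 and Lemmas 2 and 3, $m$ is a stopping measure with $k$-symmetric payoffs $\Phi$. If $P=\emptyset$, there are only two coordinates, so $\Phi$ is fully symmetric. Otherwise $|\Phi|\le q-1<s_k$, and Theorem 1 gives the same conclusion. This proves 3.

Assume 3. There is a permutation $\tau$ of $\mathcal Y$ that fixes each element of $P$ and satisfies $\phi(\tau(w))=-\phi(w)$ for $w\in W$. Every algorithm visits the same points on $f$ and on $\tau\circ f$, up to and including the first point with a value in $W$. Hence

$$m_{\mathcal A}(\tau\circ f)=2c-m_{\mathcal A}(f)$$

for all $\mathcal A$ and $f$. Thus $\{\tau\circ f:f\in\mathcal F\}$ reverses every triple $(\mu,\mu',\mathcal F)$. □

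THEOREM 3 (SHARPNESS): *Let $\gamma\ge k(q)-1$ and $n\ge Ck(q)\gamma$. Some $\gamma$-step measure admits a minimax distinction of order $k(q)$ and none of smaller order.*

PROOF: Suppose first that $k(q)=3$. Let $m$ indicate whether a fixed value occurs in the first $\gamma$ steps. Every $m_{\mathcal A}-m_{\mathcal B}$ has values in $\{-1,0,1\}$ and mean zero, so it is symmetric. Proposition 1 excludes order at most two, and Corollary 1 supplies order three.

Otherwise put $j=k(q)-1$, so that $q-1\ge s_j$. Take the multiset in $\mathbb R^j\times\{0\}$ from Theorem 1, and add zero vectors until it has $q-1$ elements. Let $P$ consist of one letter, and use this multiset as the payoffs of a $j$-step stopping measure. The first $j$ coordinates correspond to the words in $P^{<j}$, and the last to $*$.

The payoffs are $j$-symmetric but not $(j+1)$-symmetric. In particular each coordinate is symmetric, as Definition 3 requires. By Lemma 3 the measure is $j$-symmetric but not $(j+1)$-symmetric. Proposition 1 completes the proof. □

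### 5.1 Complete Runs

Without a step limit, no bound depending on $q$ alone is possible. The examples use the familiar fact that a parity constraint is invisible until all of its signs are read.

THEOREM 4: *In each of the following cases, some measure admits a minimax distinction of order $k$ and none of smaller order.*

1. *$q=2$, $n\ge3$ is odd, and $k=n$.*
2. *$k=r\ell$, where $r\ge1$ and $\ell\ge3$ are odd, $2^r<q$, and $r+\ell\le n+1$.*

PROOF: In case 2, identify part of $\mathcal Y$ with $\{0\}\cup\{\pm1\}^r$. In case 1, take $r=1$, $\ell=n$ and $\mathcal Y=\{\pm1\}$. The value $0$ will not be needed there.

Call a function or sequence *regular* if exactly $\ell$ of its values lie in $\{\pm1\}^r$ and the rest are $0$. It then carries $k=r\ell$ signs. Let $\pi$ be their product. For a regular sequence whose first nonzero entry occurs at step $h$, let $m$ be $\pi$ times sign number $\min(h,r)$ of that entry. On other sequences let $m=0$.

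For a regular function, the zero set determines which sign each algorithm selects. Fewer than $k$ algorithms leave some sign unselected. Choose such a sign for each zero set. Flipping it is an involution on regular functions that negates all these algorithms' performances. So $m$ is $(k-1)$-symmetric, and there is no distinction of order less than $k$.

Fix $Z=\{z_1,\dots,z_{n-\ell}\}\subset\mathcal X$. For $x\notin Z$ and $1\le j<r$, let $\mathcal A_{x,j}$ begin with $z_1,\dots,z_{j-1},x$. Let $\mathcal A_{x,r}$ begin with $z_1,\dots,z_{n-\ell},x$. On a regular function with zero set $Z$, these $k$ algorithms select every sign once. The product of their performances is $\pi^{k+1}=1$.

Choose such a function $f$ whose $r$th signs are not all equal. Let $\mu$ and $\mu'$ be uniform on those of the $k$ algorithms that score $1$ and $-1$ on $f$, respectively. Then $\delta(m,\mu,\mu',\{f\})=2$, the largest possible value. Every member $f'$ of a reversal must therefore negate all $k$ performances, and in particular must be regular.

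If $f'$ is nonzero somewhere on $Z$, the algorithms $\mathcal A_{x,r}$ all have the same performance, which is impossible. So its zero set is $Z$, and its performances have product $1$. But they must have product $(-1)^k=-1$. Hence there is no reversal. □

As $q\to\infty$ with $\log q=o(n)$, case 2 gives order $(1-o(1))\,n\log_2q$. This is asymptotically best possible, and case 1 is exactly so, if reversals are required to preserve benchmark size.

PROPOSITION 2: *Let $m$ be any measure. If every triple of order at most $\lceil n\log_2q\rceil$ has a reversal with $|\mathcal F'|=|\mathcal F|$, then every triple does.*

PROOF: Put $k=\lceil n\log_2q\rceil$, and let $Z$ be a contrast of order at most $k$. For each $j$, the hypothesis makes the sum of the $j$ largest values of $Z$ equal to that of $-Z$. So $m$ is $k$-symmetric. For constant $f$, the vector $\vec f$ is a multiple of $\mathbf 1$. There are only $q^n-q<2^k-1\le s_k$ other functions. Theorem 1 gives full symmetry, and Proposition 1 applies. □

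## 6 Conclusion

For $\gamma$-step measures with $n\ge Ck(q)\gamma$, the geometric condition of Duéñez-Guzmán and Vose holds exactly for balanced stopping measures (Theorem 2). It can be tested on $k(q)$ deterministic algorithms at a time, and on no fewer once $\gamma\ge k(q)-1$ (Theorem 3). The thresholds are the sizes of the smallest multisets with hidden asymmetry (Theorem 1).

Complete runs can require far larger mixtures (Theorem 4). For them we have proved a matching upper bound only for reversals of equal size (Proposition 2). The greatest order needed for complete runs with unrestricted reversals remains open.

## References

Alpers, A., and Larman, D. G. (2015). The smallest sets of points not determined by their X-rays. *Bulletin of the London Mathematical Society*, 47:171–176.

Duéñez-Guzmán, E. A., and Vose, M. D. (2013). No free lunch and benchmarks. *Evolutionary Computation*, 21:293–312.

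Hajdu, L., and Tijdeman, R. (2001). Algebraic aspects of discrete tomography. *Journal für die reine und angewandte Mathematik*, 534:119–128.

Iwaniec, H. (1978). On the problem of Jacobsthal. *Demonstratio Mathematica*, 11:225–231.

Krotov, D. S., and Potapov, V. N. (2019). On the cardinality spectrum and the number of latin bitrades of order 3. *Problems of Information Transmission*, 55. arXiv:1812.00419.

Lorentz, G. G. (1949). A problem of plane measure. *American Journal of Mathematics*, 71:417–426.

Potapov, V. N. (2013). Multidimensional Latin bitrades. *Siberian Mathematical Journal*, 54:317–324.

Radcliffe, N., and Surry, P. (1995). Fundamental limitations on search algorithms: Evolutionary computing in perspective. In *Computer science today. Lecture notes in computer science*, Vol. 1000 (pp. 275–291). Berlin: Springer.

Schumacher, C. (2000). Black box search: Framework and methods. PhD thesis, The University of Tennessee, Knoxville.

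Wolpert, D., and Macready, W. (1997). No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1:67–82.
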